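# Horizon-Free Policy Gradient Methods with Slowly Decaying Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

When rewards are discounted geometrically, recursive variance reduction finds an $\epsilon$-approximate stationary policy from $O(\epsilon^{-3/2})$ trajectories, however long the horizon is. We ask how much discounting this guarantee needs. For the discount $t^{-p}$ and convex parameter sets, we determine the minimax sample complexity up to logarithmic factors and find three thresholds. A horizon-free polynomial bound exists exactly when $p>3/2$. The exponent $3/2$ is attainable for trajectories exactly when $p\ge 7/4$, and for transitions exactly when $p\ge 9/4$. In particular, the rate survives in a range where the performance function is not uniformly smooth. Our algorithm runs a separate gradient recursion for each dyadic block of time steps. The matching lower bounds hold for softmax and Gaussian policies, against learners that see every state and reuse data freely. We also show that if only the return of each episode is observed, no polynomial discount preserves the rate.

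## 1 Introduction

In reinforcement learning (RL), an agent improves its policy by interacting with an unknown environment. Policy gradient methods describe the policy by a parameter $\theta$ and ascend the expected return $J(\theta)$. Since $J$ is nonconcave, a standard goal is a point whose squared gradient norm, or its projected analogue, is at most $\epsilon$.

REINFORCE (Williams, 1992) and GPOMDP (Baxter & Bartlett, 2001) reach this goal with $O(\epsilon^{-2})$ trajectories. Building on Papini et al. (2018), Xu, Gao & Gu (2020) lowered the count to $O(\epsilon^{-3/2})$ with their algorithm SRVR-PG. A distinctive feature of their bound is that the horizon $H$ does not appear in it. They attach an importance weight to each step, and the geometric discount absorbs the growth of these weights through the series $\sum_t t^4\gamma^t$.

That series suggests that geometric decay is far more than is needed. Slower discounts arise naturally. For example, if the agent's hazard rate is unknown and has a Gamma$(p,1)$ prior, step $t$ receives weight $t^{-p}$ (Sozou, 1998). This leads to our question:

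*How fast must the discount decay for the horizon-free rate $\epsilon^{-3/2}$ to be attainable, and what is the best rate when it decays more slowly?*

Table 1 gives the answer for polynomial discounts.

**Table 1.** Minimax horizon-free complexity for the discount $t^{-p}$, up to logarithmic factors.

| Range of $p$ | Trajectories | Transitions |
|---|---|---|
| $1\le p\le 3/2$ | no polynomial bound | no polynomial bound |
| $3/2<p<7/4$ | $\epsilon^{-(p-1)/(2p-3)}$ | $\epsilon^{-p/(2p-3)}$ |
| $7/4\le p<9/4$ | $\epsilon^{-3/2}$ | $\epsilon^{-p/(2p-3)}$ |
| $p\ge 9/4$ | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| $p>3/2$, only returns observed | $\epsilon^{-3(p-1)/(2p-3)}$ | $\epsilon^{-(3p-2)/(2p-3)}$ |

The table follows from two theorems about arbitrary discount sequences. The first analyzes a new algorithm, Dyadic Recursive Variance Reduced Policy Gradient (DRVR-PG), which refreshes the gradient of late rewards more often than that of early rewards. It needs no assumption on the variance of importance weights. The second is an information-theoretic lower bound for the ordinary interaction protocol. Together they show that, among discounts whose tails decay at most polynomially, $\tilde O(\epsilon^{-3/2})$ trajectories suffice if and only if the total weight after step $h$ is $\tilde O(h^{-3/4})$.

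### 1.1 Additional Related Work

Recursive gradient estimators are due to Nguyen et al. (2017) and Fang et al. (2018). The bounded-weight assumption of SRVR-PG can be avoided with Hessian estimates (Shen et al., 2019), with truncated or normalized steps (Zhang et al., 2021; Barakat et al., 2023), or with defensive importance sampling (Paczolay et al., 2026). We use the last technique. Montenegro et al. (2026) obtain $\tilde O(1/\epsilon)$ by reusing trajectories, under bounded weight variance and with dependence on the dimension. These analyses use a geometric discount or a fixed horizon. General discounts are studied by Lattimore & Hutter (2014) and Fedus et al. (2019), but we know of no earlier minimax result on stationarity for them.

Splitting an estimator into levels with different sample sizes is the idea of multilevel Monte Carlo (Giles, 2008). It was applied to optimization by Hu et al. (2021), and Poiani et al. (2023) use trajectories of unequal lengths in RL. Several refresh periods appear in nested variance reduction (Zhou et al., 2018) and in delayed multilevel gradients (Ishikawa, 2023). Our algorithm combines these ideas.

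Carmon et al. (2020) and Arjevani et al. (2023) prove oracle lower bounds by hiding directions that must be discovered in order. Paczolay et al. (2026) transfer the $\Omega(\epsilon^{-3/2})$ bound to a black-box policy model that hides states and actions, and they note that it does not cover observed trajectories. Cesani et al. (2026) give a lower bound for global optimality under gradient domination. We keep the principle of ordered discovery, but place the secrets on a tree whose levels are tested on different time scales. The nesting of secrets is reminiscent of recursive Fourier sampling (Bernstein & Vazirani, 1997).

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm. $\tilde O$ and $\tilde\Theta$ hide powers of the logarithm of the asymptotic variable, which is $1/\epsilon$ or $h$. In statements about a fixed discount sequence, constants may depend on that sequence.

## 2 Backgrounds on Policy Gradient with General Discounts

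**Markov Decision Process:** An episode has steps $t=1,\dots,H$, with states $s_t$, actions $a_t$ and possibly random rewards $r_t\in[-1,1]$. A discount sequence satisfies $\gamma_1=1$ and $\gamma_t\ge0$. The performance of a policy $\pi_\theta$ and the tails of the discount are
$$
J(\theta)=\mathbb E_{\pi_\theta}\sum_{t=1}^H\gamma_tr_t,\qquad \Gamma_H(h)=\sum_{h\le t\le H}\gamma_t,\qquad \Gamma(h)=\sum_{t\ge h}\gamma_t,
$$
where $h\ge1$ is real.

**Stationarity:** As in Xu et al. (2020), the parameter lies in a closed convex set $\Theta\subseteq\mathbb R^d$ with projection $\mathcal P_\Theta$. Define
$$
\mathcal G_\eta(\theta)=\frac{\mathcal P_\Theta(\theta+\eta\nabla J(\theta))-\theta}{\eta},\qquad \mathcal G(\theta)=\sup_{\eta>0}\|\mathcal G_\eta(\theta)\|.
$$
At interior points, $\mathcal G(\theta)=\|\nabla J(\theta)\|$. We take the supremum because there is no canonical step size without uniform smoothness.

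**Sample Complexity:** A learner knows $H$, the discount, the policy class and $\Theta$. It starts episodes from the initial distribution, chooses actions by any rule, and observes all states and rewards. It may abandon an episode at any time. Each step whose state it observes counts as one transition. The learner is *$\epsilon$-accurate* if its output $\theta_{\rm out}\in\Theta$ satisfies $\mathbb E[\mathcal G(\theta_{\rm out})^2]\le\epsilon$ on every MDP.

Let $\mathsf N_H(\epsilon)$ be the minimax expected number of trajectories of an $\epsilon$-accurate learner. We take the worst case over all dimensions, all sets $\Theta$, and all policy classes satisfying Assumption 4.1 below with $G=M=1$. Define $\mathsf T_H(\epsilon)$ in the same way for transitions. The *horizon-free* complexities are
$$
\mathsf N(\epsilon)=\sup_H\mathsf N_H(\epsilon),\qquad \mathsf T(\epsilon)=\sup_H\mathsf T_H(\epsilon).
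$$

## 3 The Proposed Algorithm

For $k\ge0$, let $n_k=\min\{2^{k+1}-1,H\}$, and let $p_k(\tau|\theta)$ be the density of the first $n_k$ steps. We split the return into blocks:
$$
\mathcal R_k(\tau)=\sum_{t=2^k}^{n_k}\gamma_tr_t,\qquad J_k(\theta)=\mathbb E_{\pi_\theta}\mathcal R_k,\qquad J=\sum_kJ_k.
$$
The gradient of block $k$ is estimated by
$$
g_k(\tau|\theta)=\mathcal R_k(\tau)\sum_{t=1}^{n_k}\nabla\log\pi_\theta(a_t|s_t).
$$
To estimate $\nabla J_k(\theta')-\nabla J_k(\theta)$, we choose one of the two policies by a fair coin, run it for $n_k$ steps, and compute
$$
d_k(\tau|\theta',\theta)=\omega\, g_k(\tau|\theta')-(2-\omega)\,g_k(\tau|\theta),\qquad \omega=\frac{2p_k(\tau|\theta')}{p_k(\tau|\theta')+p_k(\tau|\theta)}.
$$
The unknown transition and reward kernels cancel in $\omega$.

Some blocks should receive less than one trajectory per iteration on average, so we use random batch sizes. For real $B>0$, a *$B$-average* of a random vector $Y$ is $B^{-1}\sum_{j=1}^PY_j$, where $P\sim\mathrm{Poisson}(B)$ and the $Y_j$ are fresh independent copies of $Y$. Its mean is $\mathbb EY$ and its mean squared deviation is $\mathbb E\|Y\|^2/B$.

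**Algorithm 1 (DRVR-PG).**

1. **Input:** $\theta_0\in\Theta$, step size $\eta$, iteration count $I$, last block $K$, and for each $k\le K$ an epoch length $m_k$ and batch sizes $N_k,B_k$.
2. For $i=0,\dots,I-1$:
   - For each $k=0,\dots,K$, with independent samples:
     - if $m_k$ divides $i$, let $\mathbf v_i^k$ be an $N_k$-average of $g_k(\cdot|\theta_i)$;
     - otherwise, let $\mathbf v_i^k$ be $\mathbf v_{i-1}^k$ plus a $B_k$-average of $d_k(\cdot|\theta_i,\theta_{i-1})$.
   - Set $\mathbf v_i=\sum_{k\le K}\mathbf v_i^k$ and $\theta_{i+1}=\mathcal P_\Theta(\theta_i+\eta\mathbf v_i)$.
3. **Return** $\theta_{\rm out}$, drawn uniformly from $\theta_1,\dots,\theta_I$.

A heuristic count explains the design. The gradient estimate of the block near step $h$ has variance about $h\Gamma(h)^2$, and it goes stale once $\theta$ has moved by $h^{-1/2}$. An ascent path has length about $\epsilon^{-1/2}$. The block therefore needs $\sqrt{h/\epsilon}$ refreshes of $h\Gamma(h)^2/\epsilon$ trajectories each, for a total of $h^{3/2}\Gamma(h)^2\epsilon^{-3/2}$. The next section proves upper and lower bounds of this form.

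## 4 Main Theory

**Assumption 4.1.** The policy has a positive density with respect to a fixed measure. On an open convex set containing $\Theta$, this density is twice continuously differentiable in $\theta$, and for every state $s$,
$$
\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^4\le G^4,\qquad \mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla^2\log\pi_\theta(a|s)\|^2\le M^2.
$$

This is a moment version of the first assumption of Xu et al. (2020). For features with $\|\phi(s)\|\le1$, it covers two standard classes:

- the *softmax policy* $\pi_\theta(a|s)=1/(1+e^{-a\theta^\top\phi(s)})$ on $a\in\{\pm1\}$, with $G=M=1$;
- the *Gaussian policy* $N(\theta^\top\phi(s),1)$, with $G^4=3$ and $M=1$.

Throughout, we write
$$
A=2G^2+M,\qquad b_k=\sqrt{2^{k+1}A},\qquad R_k=\Gamma_H(2^k).
$$

**Proposition 4.2.** Under Assumption 4.1, for all $\theta,\theta'\in\Theta$:

1. $g_k(\cdot|\theta)$ has mean $\nabla J_k(\theta)$ and $\mathbb E\|g_k\|^2\le R_k^2b_k^2$. In particular, $\|\nabla J_k(\theta)\|\le R_kb_k$.
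2. $\nabla J_k$ is $R_kb_k^2$-Lipschitz.
3. $d_k(\cdot|\theta',\theta)$ has mean $\nabla J_k(\theta')-\nabla J_k(\theta)$ and $\mathbb E\|d_k\|^2\le3R_k^2b_k^4\|\theta'-\theta\|^2$.

### 4.1 Convergence Rate and Sample Complexity of DRVR-PG

**Theorem 4.3.** Let Assumption 4.1 hold, and set $L=\sum_{k\le K}R_kb_k^2$ and $\eta=1/(2L)$. If
$$
\sum_{k\le K}\frac{3R_k^2b_k^4(m_k-1)}{B_k}\le L^2, \tag{1}
$$
then Algorithm 1 satisfies
$$
\sqrt{\mathbb E[\mathcal G(\theta_{\rm out})^2]}\le 4\sqrt2\,\bigg(\frac{2LR_0}{I}+\sum_{k\le K}\frac{R_k^2b_k^2}{N_k}\bigg)^{1/2}+\sum_{k>K}R_kb_k .
$$

**Corollary 4.4.** Let $0<\epsilon\le A$. Let $K\ge0$ be the least integer with $\sum_{k>K}R_kb_k\le\sqrt\epsilon/2$, and put $\Sigma_a=\sum_{k\le K}2^{ak}R_k$. With a single choice of parameters, Algorithm 1 is $\epsilon$-accurate and uses in expectation
$$
O\big(A^{3/2}R_0\,\Sigma_{3/4}^2\,\epsilon^{-3/2}\big)\ \text{trajectories}\quad\text{and}\quad O\big(A^{3/2}R_0\,\Sigma_{5/4}^2\,\epsilon^{-3/2}\big)\ \text{transitions}.
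$$
The hidden constants are absolute.

For a geometric discount, both sums are bounded uniformly in $H$ and $\epsilon$. This recovers the rate of SRVR-PG.

### 4.2 Lower Bound for Arbitrary Learners

**Theorem 4.5.** Let $\epsilon\in(0,1]$ and $h\ge1$, and put $X=4h(1+\Gamma_H(1))/\sqrt\epsilon$. Let $\Lambda\ge10\log_2X$ be an integer. Suppose that $h\ge\Lambda^2$ and
$$
\sqrt t\,\Gamma_H(t)\ge200\Lambda^6\sqrt\epsilon\qquad\text{for all real }t\in[\Lambda^2,h]. \tag{2}
$$
For each of the softmax and Gaussian classes, there are features, a box $\Theta$ of dimension at most $2\Lambda X$, and a finite family of MDPs with the following property.

Fix any $0<\eta\le1/(h\Gamma_H(h))$. If a learner achieves $\mathbb E\|\mathcal G_\eta(\theta_{\rm out})\|^2\le\epsilon$ on every member of the family, then its worst-case expected numbers of trajectories and transitions are at least $\mathcal B$ and $h\mathcal B$ respectively, where
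$$
\mathcal B=\frac{\Gamma_H(\Lambda^2)}{10^8\Lambda^{13}}\cdot\frac{h^{3/2}\,\Gamma_H(h)^2}{\epsilon^{3/2}}.
$$

**Remark 4.6.** Condition (2) says that each time scale up to $h$ can produce a gradient larger than the target accuracy. The theorem applies to every $\epsilon$-accurate learner, with no restriction on its computation, behavior policies or reuse of data. It also covers the weaker goal of making $\mathcal G_\eta$ small for one fixed $\eta$.

The two bounds characterize when the horizon-free rate holds.

**Corollary 4.7.** Suppose that $\Gamma(1)<\infty$ and that $\Gamma(h)\ge ch^{-C}$ for some $c,C>0$ and all $h\ge1$. Then
$$
\mathsf N(\epsilon)=\tilde O(\epsilon^{-3/2})\iff\Gamma(h)=\tilde O(h^{-3/4}),
$$
$$
\mathsf T(\epsilon)=\tilde O(\epsilon^{-3/2})\iff\Gamma(h)=\tilde O(h^{-5/4}).
$$
The implications from right to left do not need the lower bound on $\Gamma$.

### 4.3 Implication for Polynomial Discounts

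**Corollary 4.8.** Let $\gamma_t=t^{-p}$.

1. If $p>3/2$, then
$$
\mathsf N(\epsilon)=\tilde\Theta\Big(\epsilon^{-\max\{\frac32,\frac{p-1}{2p-3}\}}\Big),\qquad \mathsf T(\epsilon)=\tilde\Theta\Big(\epsilon^{-\max\{\frac32,\frac{p}{2p-3}\}}\Big).
$$
DRVR-PG attains both rates at once. Its bounds contain no logarithm, except at $p=7/4$ for trajectories and $p=9/4$ for transitions.
2. If $1\le p\le3/2$ and $H=\lceil\epsilon^{-s}\rceil$ for a fixed $s>0$, then $\mathsf N_H(\epsilon)=\tilde\Theta(H^{7/2-2p}\epsilon^{-3/2})$. Hence neither $\mathsf N$ nor $\mathsf T$ is bounded by a polynomial in $1/\epsilon$.

Both statements remain true if only softmax policies, or only Gaussian policies, are allowed.

**Remark 4.9.** The threshold $7/4$ lies below the threshold for smoothness. If the majority of the first $h$ softmax actions is paid as the reward at every later step, the curvature of $J$ reaches order $h\Gamma(h)\asymp h^{2-p}$ (see (7) below). So no smoothness constant is uniform in $H$ when $p<2$. The usual bound for a single recursion is proportional to $L\epsilon^{-3/2}$, which is of order $\epsilon^{-2}$ at $p=7/4$. Separate epoch lengths reduce this to $\tilde O(\epsilon^{-3/2})$.

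## 5 Conclusions

We determined how much discounting the horizon-free rate $\epsilon^{-3/2}$ requires, and found the optimal exponents for slower polynomial discounts. The upper bounds hold for every closed convex $\Theta$, including $\mathbb R^d$. The lower bounds use a box constraint and a dimension that grows with $1/\epsilon$, and they do not impose a fixed bound on the variance of importance weights. Their validity for $\Theta=\mathbb R^d$ remains open, as do the exact logarithmic factors.

## A Extension to Return-Only Feedback

GPOMDP, SRVR-PG and DRVR-PG use the reward of each step, whereas REINFORCE needs only the return. We show that this extra information changes the minimax rate.

In the *return-only* model, the learner sees all states and actions but no individual rewards. When it ends an episode at a step $n$ of its choice, it observes $\sum_{t\le n}\gamma_tr_t$. This is a version of the trajectory feedback of Efroni et al. (2021).

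**Theorem A.1.** Let $\gamma_t=t^{-p}$ with $p>3/2$. In the return-only model,
$$
\mathsf N(\epsilon)=\tilde\Theta\big(\epsilon^{-3(p-1)/(2p-3)}\big),\qquad \mathsf T(\epsilon)=\tilde\Theta\big(\epsilon^{-(3p-2)/(2p-3)}\big).
$$

Both exponents exceed $3/2$ for every finite $p$. The proof is at the end of Appendix D.

## B Proof of the Main Theory

### B.1 Upper Bounds

**Proof of Theorem 4.3.** Let $\bar J=\sum_{k\le K}J_k$. Then $|\bar J|\le R_0$, and $\bar J$ is $L$-smooth by Proposition 4.2. Put $\delta_i=\theta_{i+1}-\theta_i$ and $e_i=\mathbf v_i-\nabla\bar J(\theta_i)$, and define
$$
\mathcal D=\frac{L^2}{I}\sum_{i<I}\mathbb E\|\delta_i\|^2,\quad \mathcal E=\frac1I\sum_{i<I}\mathbb E\|e_i\|^2,\quad U=\frac{2LR_0}{I},\quad V=\sum_{k\le K}\frac{R_k^2b_k^2}{N_k}.
$$
All second moments are finite, by Proposition 4.2 and induction on $i$.

The projection gives $\langle\mathbf v_i,\delta_i\rangle\ge2L\|\delta_i\|^2$. By smoothness and Young's inequality,
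$$
\bar J(\theta_{i+1})-\bar J(\theta_i)\ge\langle\mathbf v_i-e_i,\delta_i\rangle-\frac L2\|\delta_i\|^2\ge L\|\delta_i\|^2-\frac{\|e_i\|^2}{2L}.
$$
Summing over $i$ yields $\mathcal D\le U+\mathcal E/2$.

Let $\xi_i^k$ be the average drawn for block $k$ at iteration $i$, minus its mean given the previous iterations. These vectors are martingale differences in $i$ and conditionally independent across $k$, so they are mutually orthogonal in $L^2$. By Proposition 4.2,
$$
\mathbb E\|\xi_i^k\|^2\le\begin{cases}R_k^2b_k^2/N_k&\text{if }m_k\text{ divides }i,\\ 3R_k^2b_k^4\,\mathbb E\|\delta_{i-1}\|^2/B_k&\text{otherwise.}\end{cases}
$$
The recursion gives
$$
e_i=\sum_{k\le K}\ \sum_{l=m_k\lfloor i/m_k\rfloor}^i\xi_l^k.
$$
Each $e_i$ contains one term of the first kind per block. A term of the second kind occurs in at most $m_k-1$ of the $e_i$. Hence (1) implies $\mathcal E\le V+\mathcal D$. Combining the two inequalities gives $\mathcal D,\mathcal E\le2(U+V)$.

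Finally, $z=\mathbf v_i-2L\delta_i$ lies in the normal cone of $\Theta$ at $\theta_{i+1}$. Thus $\mathcal P_\Theta(\theta_{i+1}+\eta'z)=\theta_{i+1}$ for every $\eta'>0$. Since projections are nonexpansive,
$$
\mathcal G(\theta_{i+1})\le\|\nabla J(\theta_{i+1})-z\|\le\|e_i\|+3L\|\delta_i\|+\sum_{k>K}R_kb_k.
$$
Minkowski's inequality and the bound $\sqrt{\mathcal E}+3\sqrt{\mathcal D}\le4\sqrt{2(U+V)}$ finish the proof. ∎

**Proof of Corollary 4.4.** We have $R_0\ge1$, and $R_k>0$ for all $k\le K$ by the minimality of $K$. Let $\epsilon_0=\epsilon/256$ and
$$
\lambda_k=\frac{2^{3k/4}R_k}{2\Sigma_{3/4}}+\frac{2^{5k/4}R_k}{2\Sigma_{5/4}},
$$
so that $\sum_{k\le K}\lambda_k=1$. Choose
$$
I=\Big\lceil\frac{2LR_0}{\epsilon_0}\Big\rceil,\quad m_k=\Big\lceil\frac{L}{b_k\sqrt{\epsilon_0}}\Big\rceil,\quad N_k=\frac{R_k^2b_k^2}{\lambda_k\epsilon_0},\quad B_k=\frac{3R_k^2b_k^3}{\lambda_kL\sqrt{\epsilon_0}}.
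$$
The $k$-th term of (1) is at most $\lambda_kL^2$, and $U,V\le\epsilon_0$. Theorem 4.3 bounds the root mean square of $\mathcal G(\theta_{\rm out})$ by $8\sqrt{\epsilon_0}+\sqrt\epsilon/2=\sqrt\epsilon$.

Since $R_0b_k\ge\sqrt{\epsilon_0}$, the expected number of trajectories for block $k$ is at most
$$
N_k\Big(1+\frac{I-1}{m_k}\Big)+(I-1)B_k\le\frac{9R_0R_k^2b_k^3}{\lambda_k\epsilon_0^{3/2}}. \tag{3}
$$
Each of them has fewer than $2^{k+1}$ steps. Now sum over $k$, bounding $\lambda_k$ below by its first term for trajectories and by its second term for transitions. ∎

### B.2 Lower Bound

We first define a payoff function on a tree, and then realize it as an MDP.

**Scales.** The hypotheses imply $\Lambda\ge20$ and $X\ge1600$. Set
$$
w_0=50\Lambda^5\sqrt{\epsilon/h},\qquad w_j=w_0\Big(\frac{2}{1-2/\Lambda}\Big)^j.
$$
Let $D$ be the largest integer with $2^{D+3}w_0\le\Gamma_H(\Lambda^2)$. Condition (2) at $t=\Lambda^2$ gives $\Gamma_H(\Lambda^2)\ge200\Lambda^5\sqrt\epsilon\ge16w_0$, so $D\ge1$. Also $2^D\le X$, so $D\le\Lambda/4$. By Bernoulli's inequality,
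$$
2^jw_0\le w_j\le2^{j+1}w_0\qquad(0\le j\le D). \tag{4}
$$

**The payoff.** Take a complete binary tree with leaves at height $0$ and root at height $D$. Each nonroot node $v$ has a *password* $u_v\in\{\pm1\}^\Lambda$. Given a guess for each password, let $x_{v,l}\in\{0,1\}$ indicate that bit $l$ of the guess for $v$ is correct. The node *passes* if all its bits are correct, and *fails* otherwise.

A descent starts at the root and follows these rules.

- At a node of height $j+1$, it performs *stage $j$*. It tests both children and pays $w_j$ for each one that passes. It then moves to the leftmost failing child, if there is one.
- It stops on reaching a leaf, or when both children pass.
- If it stops at a nonroot node $v$ of height $j$, it also pays the *hint* $w_j\Lambda^{-2}\sum_lx_{v,l}$, which is at most $w_j/\Lambda$.

Let $F(x)$ be the total payment. We claim that
$$
\text{the total paid after arriving at a node of height }j\text{ is at most }(1-1/\Lambda)w_j. \tag{5}
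$$
This is clear for leaves. At height $j\ge1$, stopping pays at most $2w_{j-1}+w_j/\Lambda=(1-1/\Lambda)w_j$. Continuing pays at most $2w_{j-1}$, by induction.

**The MDP.** There is one parameter $\theta_{v,l}$ for each password bit, so $d\le2^{D+1}\Lambda\le2\Lambda X$. For $j<D$, put $h_j=\max\{4^{-j}h,\Lambda^2\}$, and let $\nu_j$ be the largest odd integer not exceeding $h_j/\Lambda^2$. Then
$$
\frac{4^{-j}h}{3\Lambda^2}\le\nu_j\le\frac h{\Lambda^2}. \tag{6}
$$

Each episode carries out one descent. To read bit $l$ of the guess for a node $v$ of height $j$, the environment presents $\nu_j$ states whose feature is the unit vector of coordinate $(v,l)$. The bit is the sign of the sum of the $\nu_j$ actions, with $\mathrm{sign}(0)=1$. All other states have feature zero. Stages $D-1,\dots,j$ together take at most $2D\Lambda\nu_j\le h_j/2$ steps.

Let $Y_j$ be the payment of stage $j$, including the hint if the descent stops at height $j+1$. Set $Y_j=0$ if that stage is not played. Every step $t\ge h_j$ receives the reward contribution $Y_j/\Gamma_H(h_j)$.

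A leaf hint $y$ is paid with noise. At step $\lceil h\rceil$ the environment shows a random sign $Z$ with mean $2y/\Gamma_H(h)$, and every step $t\ge h$ receives the further contribution $Z/2$. By (2), this mean is at most
$$
\delta:=\frac{2w_0}{\Lambda\Gamma_H(h)}<1.
$$

The state records the time, the past actions, the test results, any hint at an internal node, and $Z$ once it is drawn. The passwords enter only through the transition kernel, and they index our family of MDPs. We say that a hint is *shown* when the learner observes it or, for a leaf, observes its sign $Z$.

We check that the rewards lie in $[-1,1]$. If $h_j>\Lambda^2$, then (5), (4) and (2) give
$$
Y_j\le w_{j+1}\le200\Lambda^5\sqrt{\epsilon/h_j}\le\Gamma_H(h_j)/\Lambda.
$$
These stages contribute at most $D/\Lambda\le1/4$ per step. The remaining stages pay at most $w_D\le\Gamma_H(\Lambda^2)/4$ in total, so they also contribute at most $1/4$. The sign contributes at most $1/2$ in absolute value.

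**The performance function.** Let $\varphi_j(z)$ be the probability that $\nu_j$ actions have a positive sum when $\theta^\top\phi(s)=z$. Draw the actions for all nodes in advance. The expected discounted reward given these actions is $F(x)$. Therefore $J(\theta)=\mathbb EF(x)$, where the $x_{v,l}$ are independent Bernoulli variables with means
$$
q_{v,l}=\varphi_j(u_{v,l}\theta_{v,l})\qquad(v\text{ of height }j).
$$
Define $\ell_j>0$ by $\varphi_j(\ell_j)=1-1/(2\Lambda^2)$. The box $\Theta$ is given by $|\theta_{v,l}|\le\ell_j$ for $v$ of height $j$.

The proof rests on two lemmas, which are proved in Appendix C.

**Lemma B.1.** If $\theta\in\Theta$, $\eta\le1/(h\Gamma_H(h))$ and $\|\mathcal G_\eta(\theta)\|\le2\sqrt\epsilon$, then $\mathrm{sign}(\theta_v)=u_v$ for both children $v$ of the root.

From now on, $\mathrm{sign}((\theta_{\rm out})_v)$ counts as one last guess for $v$. Put $t_v=1$ for internal nodes and $t_v=\lceil\delta^{-2}\rceil$ for leaves.

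**Lemma B.2.** Draw the passwords independently and uniformly, and fix an integer $N_0$. Let $E_v$ be the event that a correct guess for $v$ is made before episode $N_0+1$ starts and before $t_v$ hints of $v$ have been shown. For every learner,
$$
\mathbb P(E_v)\le\sqrt{e(N_0+1)2^{-\Lambda}}.
$$

**Proof of Theorem 4.5.** It suffices to bound the expected costs under uniform passwords. Let $N$ be the number of episodes. We have $h\mathcal B\le X^4$, and each episode costs at least one transition, so we may assume $\mathbb EN\le X^4$.

Take $N_0=\lfloor8X^4\rfloor$. By Markov's inequality,
$$
\mathbb P(N>N_0)\le\tfrac18,\qquad \mathbb P\big(\|\mathcal G_\eta(\theta_{\rm out})\|>2\sqrt\epsilon\big)\le\tfrac14.
$$
There are at most $2X$ nodes and $2^{-\Lambda}\le X^{-10}$. Lemma B.2 therefore gives $\mathbb P(\bigcup_vE_v)\le10X^{-2}\le1/8$. With probability at least $1/2$, none of these three events occurs.

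In that case, every node $v$ that is ever guessed correctly has had at least $t_v$ hints shown. By Lemma B.1, both children of the root are guessed correctly. A hint at an internal node is shown only after both of its children have been guessed correctly. By induction down the tree, each of the $2^D$ leaves has had at least $\delta^{-2}$ hints shown.

An episode shows at most one leaf hint, and only if it lasts at least $h$ steps. The expected number of such episodes is therefore at least
$$
\frac{2^{D}}{2\delta^2}\ge\frac{\Gamma_H(\Lambda^2)}{32w_0}\cdot\frac{\Lambda^2\Gamma_H(h)^2}{4w_0^2}\ge\mathcal B.
$$
This proves both bounds. ∎

**Proof of Corollary 4.7.** Suppose $\Gamma(h)=\tilde O(h^{-a})$ with $a\in\{3/4,5/4\}$. Then, uniformly in $H$, we have $K=O(\log(1/\epsilon))$ and $\Sigma_a=\tilde O(1)$. Corollary 4.4 gives the claimed complexity.

For the converse, take $h$ large and set
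$$
\epsilon=h^{-2C-2},\qquad \Lambda=\big\lceil10\log_2\big(4h(1+\Gamma(1))/\sqrt\epsilon\big)\big\rceil=O(\log h).
$$
Choose $H$ with $\Gamma_H(h)\ge\Gamma(h)/2$. Then $\Gamma_H(t)\ge\Gamma(t)/2\ge ch^{-C}/2$ for all $t\le h$, so (2) holds once $h$ is large. Theorem 4.5 gives, for a constant $c'>0$,
$$
\epsilon^{3/2}\mathsf N(\epsilon)\ge\frac{c'h^{3/2}\Gamma(h)^2}{\Lambda^{2C+13}},\qquad \epsilon^{3/2}\mathsf T(\epsilon)\ge\frac{c'h^{5/2}\Gamma(h)^2}{\Lambda^{2C+13}}.
$$
If either left side is polylogarithmic in $1/\epsilon$, it is polylogarithmic in $h$, and the corresponding bound on $\Gamma(h)$ follows. ∎

## C Proof of Technical Lemmas

**Proof of Proposition 4.2.** Assumption 4.1 bounds $\int\|\nabla\pi_\theta\|$ and $\int\|\nabla^2\pi_\theta\|$ uniformly in $\theta$. By Taylor's formula and Fubini's theorem, we may differentiate $\int\pi_\theta=1$. Hence the scores $\zeta_t=\nabla\log\pi_\theta(a_t|s_t)$ are martingale differences.

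Let $S_t=\zeta_1+\dots+\zeta_t$, so that $\mathbb E\|S_t\|^2\le tG^2$. For any vectors $S$ and $\zeta$,
$$
\|S+\zeta\|^4\le\|S\|^4+4\|S\|^2\langle S,\zeta\rangle+8\|S\|^2\|\zeta\|^2+3\|\zeta\|^4.
$$
It follows that $\mathbb E\|S_n\|^4\le\sum_{t=0}^{n-1}(8t+3)G^4\le4n^2G^4$.

Write $p=p_k(\cdot|\theta)$, $S=\nabla\log p$ and $Y=\|S\|^2+\|\nabla^2\log p\|$. By Minkowski's inequality,
$$
(\mathbb EY^2)^{1/2}\le n_k(2G^2+M)\le b_k^2 .
$$
We have $\nabla p=pS$, $\|\nabla^2p\|\le pY$ and $|\mathcal R_k|\le R_k$. So we may differentiate $J_k=\int\mathcal R_kp$ as before, and parts 1 and 2 follow.

For part 3, let primes denote evaluation at $\theta'$, and put $\bar p=(p+p')/2$. The trajectory has density $\bar p$ and $d_k=\mathcal R_k(\nabla p'-\nabla p)/\bar p$, which gives the mean. Put $f=p^{1/2}$ and $z=p^{1/4}$. Then
$$
\nabla p'-\nabla p=(f'+f)(\nabla f'-\nabla f)+(f'-f)(\nabla f'+\nabla f).
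$$
We use three elementary facts: $\sqrt{\bar p}\ge(f+f')/2$, $\nabla f=fS/2$, and $(z+z')\max\{z,z'\}\le\sqrt2(f+f')$. They give
$$
\frac{\|\nabla p'-\nabla p\|}{\sqrt{\bar p}}\le2\|\nabla f'-\nabla f\|+\sqrt2\,|z'-z|\,\big(z\|S\|+z'\|S'\|\big).
$$
Take norms with respect to the reference measure. At every parameter, $\|\nabla^2f\|\le fY/2$ has $L^2$ norm at most $b_k^2/2$, and $z\|S\|=4\|\nabla z\|$ has $L^4$ norm at most $b_k$. Integrate along the segment from $\theta$ to $\theta'$ and apply Hölder's inequality. The right side then has $L^2$ norm at most $(1+1/\sqrt2)b_k^2\|\theta'-\theta\|$. Since $(1+1/\sqrt2)^2<3$, part 3 follows. ∎

**Proof of Lemma B.1.** *Step 1: the response of one bit.* Write $\varphi=\varphi_j$ and $\nu=\nu_j=2n+1$. For the Gaussian policy, $\varphi$ is the distribution function of $N(0,1/\nu)$. For the softmax policy, differentiating the binomial tail gives
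$$
\varphi'(z)=\frac\nu4\binom{2n}{n}4^{-n}\cosh(z/2)^{-(\nu+1)},\qquad \frac1{\sqrt{2\nu}}\le\binom{2n}n4^{-n}\le\frac1{\sqrt\nu}. \tag{7}
$$
In both cases $\varphi'$ is a symmetric log-concave density with $\sqrt\nu/6\le\varphi'(0)\le\sqrt\nu/2$.

By log-concavity, the ratio
$$
\frac{1-\varphi(z)}{\varphi'(z)}=\int_0^\infty\frac{\varphi'(z+y)}{\varphi'(z)}\,dy
$$
is nonincreasing. Comparing its values at $0$ and $\ell_j$ gives $\varphi'(\ell_j)\ge\varphi'(0)/\Lambda^2$. For $|z|\le\ell_j$ we obtain
$$
\varphi'(z)\ge\frac{\sqrt{\nu_j}}{6\Lambda^2},\qquad\text{and}\qquad \varphi(z)<1-\Lambda^{-2}\ \Longrightarrow\ \ell_j-z\ge\frac1{2\Lambda^2\varphi'(0)}\ge\frac1{\Lambda\sqrt h}. \tag{8}
$$

*Step 2: monotonicity of the payoff.* Let $v$ have height $j$, and change $x_{v,l}$ from $0$ to $1$. Whether $v$ is tested does not depend on $x_v$. There are two cases.

- If $v$ is tested and its other bits are correct, the change gains $w_j$ at stage $j$. By (5), it loses at most $(1-1/\Lambda)w_j$ afterwards. So $F$ increases by at least $w_j/\Lambda$.
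- Otherwise the descent is unchanged. Then $F$ increases by $w_j/\Lambda^2$ if the descent stops at $v$, and stays the same if it does not.

The function $J$ is multilinear in $q$, and $\partial J/\partial q_{v,l}$ is the expectation of this increase. Let $\beta_v=\prod_lq_{v,l}$ be the probability that $v$ passes. Then
$$
\frac{\partial J}{\partial q_{v,l}}\ge\max\Big\{\frac{w_j}{\Lambda}\,\beta_v\,\mathbb P(v\text{ is tested}),\ \frac{w_j}{\Lambda^2}\,\mathbb P(\text{the descent stops at }v)\Big\}. \tag{9}
$$

*Step 3: consequences of stationarity.* Call $v$ *locked* if $q_{v,l}\ge1-\Lambda^{-2}$ for all $l$. A locked node has $\beta_v\ge1-1/\Lambda$ and $\mathrm{sign}(\theta_v)=u_v$.

We claim that $v$ is locked whenever the right side of (9) is at least $w_j/(2\Lambda^2)$. In that case (4), (6) and (8) give, for every $l$,
$$
u_{v,l}\frac{\partial J}{\partial\theta_{v,l}}\ge\frac{w_j\sqrt{\nu_j}}{12\Lambda^4}\ge\frac{w_0\sqrt h}{12\sqrt3\,\Lambda^5}>2\sqrt\epsilon .
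$$
If some $q_{v,l}$ were below $1-\Lambda^{-2}$, then (8) and (2) would also give
$$
\frac{\ell_j-u_{v,l}\theta_{v,l}}\eta\ge\frac{\sqrt h\,\Gamma_H(h)}\Lambda>2\sqrt\epsilon.
$$
The absolute value of coordinate $(v,l)$ of $\mathcal G_\eta(\theta)$ is the smaller of the two left sides. This contradicts the hypothesis and proves the claim. Consequently:

- (a) If $v$ is tested with probability at least $1/2$, then $v$ is locked or $\beta_v<1/\Lambda$.
- (b) If the descent stops at a nonroot node $v$ with probability at least $1/2$, then $v$ is locked.

*Step 4: following the descent.* Consider the deterministic descent in which exactly the locked nodes pass. We show by induction that the random descent agrees with its first $r$ stages with probability at least $1-2r/\Lambda$. This quantity is at least $1/2$, because $r\le D\le\Lambda/4$. So (a) applies to the next two nodes tested, and each of their tests disagrees with probability at most $1/\Lambda$. This completes the induction.

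The two descents therefore stop at the same node with probability at least $1/2$. If that node were not the root, it would be locked by (b). But the deterministic descent enters only unlocked nodes. Hence it stops at the root, and both children of the root are locked. ∎

**Proof of Lemma B.2.** Let $\mathbb Q$ be the law of a modified experiment in which every test of $v$ is declared a failure and every hint of $v$ equals zero. If $v$ is a leaf, its signs $Z$ are then fair. Under $\mathbb Q$, the interaction is independent of $u_v$. At most $N_0+1$ guesses are relevant to $E_v$, so $\mathbb Q(E_v)\le(N_0+1)2^{-\Lambda}$.

Stop both experiments at the first of these moments:

- a correct guess for $v$ has been formed, but its result has not been shown;
- the $t_v$-th hint of $v$ is about to be shown;
- episode $N_0+1$ is about to start;
- the learner has produced its output.

The passwords and the stopped transcript determine $E_v$. Up to the stopping time, the experiments differ only in the laws of at most $t_v-1$ signs. The likelihood ratio is thus $\mathcal L=\prod_s(1+\mu_sZ_s)$, where $|\mu_s|\le\delta$ and $\mu_s$ is determined by the passwords and the past. For an internal node the product is empty.

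Under $\mathbb Q$, each factor has conditional second moment $1+\mu_s^2\le e^{\delta^2}$. So $\mathcal L^2$, divided by $e^{\delta^2}$ for each sign shown, is a supermartingale. It follows that $\mathbb E_{\mathbb Q}\mathcal L^2\le e^{\delta^2(t_v-1)}\le e$. By Cauchy–Schwarz, $\mathbb P(E_v)\le\sqrt{e\,\mathbb Q(E_v)}$. ∎

## D Proof of Theoretical Results for Polynomial Discounts

**Proof of Corollary 4.8.** *Part 1.* Here $\Gamma(h)\asymp h^{1-p}$. Put $h_\epsilon=\epsilon^{-1/(2p-3)}$. Since $\sum_{k>K}R_kb_k=O(2^{K(3/2-p)})$, Corollary 4.4 has $2^K=O(h_\epsilon)$ uniformly in $H$. Therefore
$$
\Sigma_a=\begin{cases}O(1)&p>1+a,\\ O(\log(1/\epsilon))&p=1+a,\\ O(h_\epsilon^{1+a-p})&p<1+a.\end{cases}
$$
The upper bounds now follow from the identities
$$
\epsilon^{-3/2}h_\epsilon^{7/2-2p}=\epsilon^{-(p-1)/(2p-3)},\qquad \epsilon^{-3/2}h_\epsilon^{9/2-2p}=\epsilon^{-p/(2p-3)}.
$$

For the lower bounds, take $\Lambda=\lceil10\log_2(4h_\epsilon(1+\Gamma(1))/\sqrt\epsilon)\rceil$, and choose $H$ with $\Gamma_H(h_\epsilon)\ge\Gamma(h_\epsilon)/2$. For a small constant $c\in(0,1]$, the hypotheses of Theorem 4.5 hold whenever
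$$
\Lambda^2\le h\le c\,h_\epsilon\Lambda^{-12/(2p-3)}. \tag{10}
$$
This interval is nonempty for small $\epsilon$. Up to powers of $\Lambda$, the theorem gives $h^{7/2-2p}\epsilon^{-3/2}$ trajectories and $h^{9/2-2p}\epsilon^{-3/2}$ transitions. The two endpoints of (10) give the two terms in each maximum.

*Part 2.* Now $R_k=O(2^{k(1-p)}\log H)$ and $2^K\le H$. Corollary 4.4 gives the upper bound.

For the lower bound, take $h=H/2$ and $\Lambda=\lceil10\log_2X\rceil=O(\log(1/\epsilon))$. For $t\le h$ we have $\Gamma_H(t)\ge ct^{1-p}$, so $\sqrt t\,\Gamma_H(t)\ge c$. Thus Theorem 4.5 applies for small $\epsilon$ and gives the matching bound. Since $7/2-2p\ge1/2$ and $s$ is arbitrary, no polynomial bounds $\mathsf N$. The same holds for $\mathsf T\ge\mathsf N$.

Corollary 4.4 and Theorem 4.5 each apply to both the softmax and Gaussian classes, which proves the last assertion. ∎

**Proof of Theorem A.1.** *Upper bound.* Keep $K$ as in Corollary 4.4, and merge blocks $0,\dots,K$ into one block. Its return is observed and is bounded by $R_0$, and its trajectories have $n_K$ steps. The proofs of Proposition 4.2 and Theorem 4.3 apply to this block with constants $(R_0,b_K)$. By (3) with weight $\lambda=1$, the algorithm uses $O(h_\epsilon^{3/2}\epsilon^{-3/2})$ trajectories, each of length $O(h_\epsilon)$. These are the stated rates.

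*Lower bound.* Modify the MDP of Appendix B.2 in two ways.

- Remove $Z$. Pay a leaf hint $y$ as the reward $y/\Gamma_H(h)\le1/2$ at every step $t\ge h$, without displaying its value in the state.
- At step $1$, which had reward zero, pay an independent $N(0,1/\Lambda)$ variable clipped to $[-1,1]$.

Rewards remain in $[-1,1]$ and $J$ is unchanged, so Lemma B.1 still holds. A leaf hint now counts as shown when the learner observes the return of an episode whose descent stopped at that leaf and which lasted at least $h$ steps.

First suppose that the noise is not clipped. After subtracting terms determined by the observed states, such a return has law $N(\rho y,1/\Lambda)$. Here $y\le w_0/\Lambda$, and $\rho\in[0,1]$ is determined by the stopping step. No other return involves a leaf hint. The likelihood ratio against $y=0$ has second moment $e^{\Lambda\rho^2y^2}\le e^{w_0^2/\Lambda}$. The proof of Lemma B.2 therefore applies with $\delta^2=w_0^2/\Lambda$.

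Clipping affects one of the first $N_0$ episodes with probability at most $2N_0e^{-\Lambda/2}\le X^{-2}$. So in the actual MDP, $\mathbb P(\bigcup_vE_v)\le11X^{-2}\le1/8$. The proof of Theorem 4.5 then applies with $\mathcal B$ replaced by
$$
\mathcal B'=\frac{\Gamma_H(\Lambda^2)}{10^8\Lambda^{14}}\cdot\frac{h^{3/2}}{\epsilon^{3/2}},
$$
because $\mathcal B'\le2^D/(2\delta^2)$ and $h\mathcal B'\le X^4$. Taking $h$ at the right endpoint of (10) matches both upper bounds up to logarithmic factors. ∎
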